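# The generalized independent set problem: A sharp trade-off between coefficient ratios and the strength of cuts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Generalized independent set; Valid inequalities; Integrality gap; Probabilistic method

**Abstract.** The Generalized Independent Set Problem asks for a set of vertices of maximum revenue, net of the cost of the removable edges that it spans. We determine how the worst-case strength of its cutting planes depends on their coefficients. Call a valid inequality $ax-\gamma y\le b$, with $a,\gamma\ge0$, *$K$-bounded* if every nonzero edge coefficient $\gamma_{uv}$ is at least $\min\{a_u,a_v\}/K$. For graphs of maximum degree $\Delta\to\infty$ with arbitrary revenues and costs, we prove that the relaxation containing all $K$-bounded inequalities has worst-case integrality gap

$$(1+o(1))\,\min_{\beta>0}\frac{(\beta+K^{-1}\ln\Delta)^2}{\beta(1-e^{-\beta})},$$

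uniformly in $K\ge1$. The least $K$ that guarantees a fixed gap $1+\varepsilon$ is therefore asymptotic to $C_\varepsilon\ln\Delta$, where $C_\varepsilon\sim4/\varepsilon^2$ as $\varepsilon\to0$. For $K=1$, which corresponds to the direct generalizations of independent set inequalities, the gap is $(4+o(1))\ln\Delta$. The lower bound also applies to the family of all valid inequalities with integer coefficients of absolute value at most $K$.

## 1. Introduction

Consider a graph $G=(V,E)$ whose edges are split into a set $E_1$ of fixed edges and a set $E_2$ of removable edges. Selecting a vertex $v$ earns $w_v>0$. The two ends of a fixed edge cannot both be selected, while selecting both ends of a removable edge $uv$ costs $c_{uv}>0$. The Generalized Independent Set Problem (GISP) asks for a selection that maximizes revenue minus cost.

The problem originates in the work of Hochbaum and Pathria (1997) on forest harvesting. Kochenberger, Alidaee, Glover, and Wang (2007) and Hosseinian and Butenko (2019) approach it through quadratic optimization, and Liu, Zhou, Xu, Xiao, and Hao (2026) combine reduction rules with local search. The study of its polyhedron was begun by Colombi, Mansini, and Savelsbergh (2017). They generalize valid inequalities of the independent set problem, give conditions under which these induce facets, and use them in heuristics and in a branch-and-cut algorithm.

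Their approach can be extended by generalizing more independent set inequalities. It can also be extended by allowing the coefficient of an edge to be a fraction $1/K$ of the coefficients of its ends, as in the clique inequalities of Padberg (1989). The second option is specific to removable edges and leads beyond inequalities inherited from the independent set problem.

In this paper, we find the asymptotic limit of both extensions. In the spirit of Goemans (1995), we measure a class of inequalities by the worst-case quality of the bound that the whole class provides. For graphs of large maximum degree $\Delta$, the answer is an explicit function of $(\ln\Delta)/K$. A bounded gap is guaranteed exactly when $K=\Omega(\ln\Delta)$, and a gap tending to one exactly when $K/\ln\Delta\to\infty$. For each $\Delta$, a single instance without cycles of length three or four is asymptotically worst for all $K$ at once. That instance has unequal revenues. With equal revenues and equal costs, we determine the gap up to a factor of $4+o(1)$. We are not aware of published bounds of this kind for GISP.

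The closest earlier methods come from graph coloring. Martinsson (2025) constructs random independent sets in triangle-free degenerate graphs by a process with martingale weights, analyzed through a change of measure. Allen, Dhawan, and Noel (2026), building on Dhawan (2026), use capped weights to obtain the sharp constant for graphs without 4-cycles. Our rounding procedure adapts these processes so that edges are discouraged rather than forbidden.

Three other ideas have precedents. Random sparsification of valid inequalities appears in Dey, Molinaro, and Wang (2015). Layers of rapidly growing size go back to Pyber, Rödl, and Szemerédi (1995). Labels with correlated coordinates are familiar from long-code tests (Håstad, 2001).

Section 2 recalls the formulation. Section 3 introduces $K$-bounded inequalities, states the main theorem, and proves the upper bound. Section 4 constructs the matching instances, and Section 5 closes with some remarks.

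## 2. Problem formulation

We use the 0–1 linear program studied by Colombi et al. (2017):

$$
\begin{aligned}
\max\quad&\sum_{v\in V}w_vx_v-\sum_{uv\in E_2}c_{uv}y_{uv}\\
\text{subject to}\quad&x_u+x_v\le1&&uv\in E_1,\\
&x_u+x_v-y_{uv}\le1&&uv\in E_2,\\
&x\in\{0,1\}^V,\quad y\in\{0,1\}^{E_2}.
\end{aligned}
$$

Let $P$ be the convex hull of its feasible solutions and $z^*$ its optimal value.

For $S\subseteq V$ and a vector $a$ indexed by vertices, $a(S)$ is the sum of $a$ over $S$. For a vector $\gamma$ indexed by $E_2$, $\gamma(S)$ is the sum of $\gamma$ over the removable edges with both ends in $S$. A set is *feasible* if it spans no fixed edge. When $a,\gamma\ge0$, the inequality

$$ax-\gamma y\le b\tag{1}$$

is valid for $P$ if and only if $a(S)-\gamma(S)\le b$ for every feasible $S$.

## 3. Polyhedral analysis

### 3.1. Bounded inequalities

Let $K\ge1$ be real. A valid inequality (1) with $a,\gamma\ge0$ is *$K$-bounded* if, for every $uv\in E_2$,

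$$\gamma_{uv}=0\qquad\text{or}\qquad\gamma_{uv}\ge\min\{a_u,a_v\}/K.$$

Neither the support nor the ratios between vertex coefficients are restricted.

Let $P_K$ be the set of points of the unit cube that satisfy all $K$-bounded inequalities, and let $z_K=\max\{wx-cy:(x,y)\in P_K\}$. We write $\operatorname{gap}(\Delta,K)$ for the supremum of $z_K/z^*$ over instances of maximum degree at most $\Delta$.

**Proposition 1.**

*(a) In the definition of $P_K$, it suffices to use inequalities with $\gamma_{uv}\le\min\{a_u,a_v\}$ for all $uv\in E_2$.*

*(b) The set $P_1$ is described by the variable bounds and the inequalities*

$$ax-\sum_{uv\in E_2\cap E(H)}\min\{a_u,a_v\}\,y_{uv}\le b,\tag{2}$$

*where $H$ is a spanning subgraph of $G$, $a\ge0$, and $ax\le b$ holds for all independent sets of $H$.*

*(c) Every valid inequality whose left-hand side has integer coefficients, with those of $x$ at most $K$, holds on $P_K$.*

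**Proof.** (a) Put $\gamma'_{uv}=\min\{\gamma_{uv},a_u,a_v\}$ and let $S$ be feasible. While $S$ spans an edge with $\gamma'_{uv}<\gamma_{uv}$, delete the end with the smaller coefficient. This never decreases $a(S)-\gamma'(S)$, and at termination that quantity equals $a(S)-\gamma(S)\le b$. Hence $ax-\gamma'y\le b$ is valid and $K$-bounded, and it implies (1).

(b) The same deletion argument, applied to the edges of $H$, shows that (2) is valid. It is clearly 1-bounded. Conversely, a 1-bounded inequality reduced as in (a) has the form (2), with $H$ consisting of $E_1$ and the support of $\gamma$.

(c) Write the inequality as (1), now with arbitrary signs. Setting an $x$-variable to zero or a $y$-variable to one preserves feasibility. Thus $a^+x-\gamma^+y\le b-\sum_e\gamma_e^-$ is valid, where the superscripts denote positive and negative parts. It is $K$-bounded and, together with the variable bounds, implies (1). □

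Thus $P_1$ incorporates the direct generalization (2) of every independent set inequality of every subgraph. An example of a $K$-bounded inequality for integer $K>1$ is Padberg's inequality $Kx(C)-y(C)\le K(K+1)/2$, where $C$ is a clique of removable edges.

### 3.2. The trade-off

For $\theta>0$, define

$$g(\theta)=\min_{\beta>0}\frac{(\theta+\beta)^2}{\beta(1-e^{-\beta})}.\tag{3}$$

The minimum is attained, since the expression tends to infinity at both ends of the range.

**Theorem 2.**

*(a) For every instance and every $K\ge1$,*

$$z_K\le g\!\left(\frac{1+\ln\chi(G)}{K}\right)z^*,$$

*where $\chi(G)$ is the chromatic number.*

*(b) For every $\varepsilon>0$ and every sufficiently large $\Delta$, there is an instance of maximum degree at most $\Delta$ such that*

$$z_K\ge(1-\varepsilon)\,g\!\left(\frac{\ln\Delta}{K}\right)z^*\qquad\text{for all }K\ge1.$$

*It has at most $\Delta^6$ vertices, only removable edges, and no cycle of length three or four.*

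We first record the properties of $g$ that we need. Let $\psi(\beta)=1-(1+\beta)e^{-\beta}$, which lies in $(0,1)$ for $\beta>0$.

**Lemma 3.**

*(a) The function $g$ is continuous and strictly increasing, and $g(\lambda\theta)\ge\lambda^2g(\theta)$ for $0<\lambda\le1$. Moreover,*

$$\max\{4\theta,\,1+2\sqrt\theta\}\le g(\theta)\le\min\{4(1+\theta),\,(1+\sqrt\theta)^3\},$$

*and $g(\theta)=1+2\sqrt\theta+O(\theta)$ as $\theta\to0$.*

*(b) For each $\theta>0$ there are $\beta,\mu>0$ such that, with $r=\mu e^{-\beta}$,*

$$r<\tfrac12,\qquad\mu\,\psi(\beta)=\theta,\qquad4\mu(1-r)=g(\theta).$$

**Proof.** (a) Monotonicity and the scaling inequality follow from (3), and together they give continuity. The expression in (3) is the product of $(1+\theta/\beta)^2$ and $\beta/(1-e^{-\beta})$. The second factor lies between $\max\{\beta,1+\beta/2\}$ and $1+\beta$, and it equals $1+\beta/2+O(\beta^2)$ near zero. The lower bounds follow from the arithmetic–geometric mean inequality. The upper estimates follow by taking $\beta=\theta$ and $\beta=\sqrt\theta$.

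(b) At a minimizer $\beta$, the vanishing of the logarithmic derivative gives

$$\frac{e^{-\beta}}{1-e^{-\beta}}=\frac{\beta-\theta}{\beta(\beta+\theta)}.$$

Set $\mu=(\beta+\theta)/(2(1-e^{-\beta}))$. Then $r=(\beta-\theta)/(2\beta)<1/2$ and $4\mu(1-r)=g(\theta)$. Finally, $\mu\psi(\beta)=(\beta+\theta)/2-\beta r=\theta$. □

Since $\chi(G)\le\Delta+1$, Theorem 2 and Lemma 3(a) give the following.

**Corollary 4.** *As $\Delta\to\infty$, uniformly in $K\ge1$,*

$$\operatorname{gap}(\Delta,K)=(1+o(1))\,g\big((\ln\Delta)/K\big).$$

*For $K=o(\ln\Delta)$, this is $(4+o(1))(\ln\Delta)/K$. For fixed $\varepsilon>0$, the least integer $K$ with $\operatorname{gap}(\Delta,K)\le1+\varepsilon$ is $(C_\varepsilon+o(1))\ln\Delta$, where $C_\varepsilon=1/g^{-1}(1+\varepsilon)$. As $\varepsilon\to0$, $C_\varepsilon\sim4/\varepsilon^2$.*

### 3.3. Sampling the removable edges

For $e=uv\in E_2$, let $m_e=\min\{w_u,w_v\}$, and call $e$ *cheap* if $c_e<m_e/K$. The *$K$-sample* of an instance has random costs $\tilde c$. Independently for each cheap edge, $\tilde c_e=m_e/K$ with probability $\pi_e=Kc_e/m_e$, and $\tilde c_e=0$ otherwise. All other costs are unchanged, so $\mathbb E\tilde c=c$.

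**Proposition 5.** *The optimal value $\tilde z$ of the $K$-sample satisfies $\mathbb E\tilde z\le g(\theta)z^*$, where $\theta=\big(1+\ln(w(V)/z^*)\big)/K$.*

**Proof.** Fix $\beta>0$, and put $A=1-e^{-\beta}$ and $\lambda=z^*/w(V)$. For $U\subseteq V$, let $X(U)$ count the cheap edges inside $U$ with $\tilde c_e>0$, and let $\pi(U)=\mathbb EX(U)$. Since $1-A\pi_e\le e^{-A\pi_e}$, we have $\mathbb E\,e^{A\pi(U)-\beta X(U)}\le1$.

For $s>0$, let $V_s=\{v:w_v>s\}$ and

$$Z_s=\ln\sum_{U\subseteq V_s}\lambda^{|U|}e^{A\pi(U)-\beta X(U)}.$$

Jensen's inequality gives $\mathbb EZ_s\le|V_s|\ln(1+\lambda)\le\lambda|V_s|$. Hence $Z=\int_0^\infty Z_s\,ds$ satisfies $\mathbb EZ\le z^*$.

Let $S$ be an optimal set for the sample. Keeping a single term of the sum gives

$$A\pi(S\cap V_s)-\beta X(S\cap V_s)\le|S\cap V_s|\ln(1/\lambda)+Z_s.$$

An edge $e$ lies inside $V_s$ exactly when $s<m_e$. We integrate over $s$, divide by $K$, and add the inequalities $Ac_e-\beta\tilde c_e\le0$ for the edges of $S$ that are not cheap. This yields

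$$Ac(S)-\beta\tilde c(S)\le\frac{w(S)\ln(1/\lambda)+Z}{K}.$$

Put $\bar w=\mathbb Ew(S)$, so that $\mathbb E\tilde c(S)=\bar w-\mathbb E\tilde z$. Evaluating an original optimal set in the sample shows that $z^*\le\mathbb E\tilde z\le\bar w$. Taking expectations above therefore gives

$$A\,\mathbb Ec(S)\le(\beta+\theta)\bar w-\beta\,\mathbb E\tilde z.$$

Now retain each vertex of $S$ independently with probability $\rho=A/(\beta+\theta)\le1$. The resulting set is feasible, so

$$z^*\ge\rho\bar w-\rho^2\,\mathbb Ec(S)\ge\frac{A\beta}{(\beta+\theta)^2}\,\mathbb E\tilde z.$$

Optimizing over $\beta$ completes the proof. □

**Proof of Theorem 2(a).** For every outcome of the sample, $wx-\tilde cy\le\tilde z$ is a $K$-bounded inequality. Averaging these inequalities gives $z_K\le\mathbb E\tilde z$. A color class of largest revenue shows that $w(V)/z^*\le\chi(G)$, and Proposition 5 applies. □

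## 4. Worst-case instances

To show that a point belongs to $P_K$, we must handle an arbitrary $K$-bounded inequality (1). We do so by building a random set $I$ for which $\mathbb E[a(I)-\gamma(I)]$ is at least the value of the left-hand side at that point.

### 4.1. A rounding procedure

Given a linear order on the vertices of a graph, let $\Gamma^-(v)$ be the set of neighbors that precede $v$.

**Lemma 6.** *Let $H$ be an ordered graph with no cycle of length three or four. Let $\beta,\Lambda,\lambda>0$ and $0<\kappa\le1/2$. Suppose that*

$$0\le p_v\le\kappa\exp\big(-(\psi(\beta)+\kappa)(\Lambda+1)-\lambda\big)\tag{4}$$

*for all $v$, and that $\sum_{u\in\Gamma^-(v)}p_u\le\Lambda$ whenever $p_v>0$. Then there is a random vertex set $I$ such that*

$$\Pr[v\in I]\ge\Big(1-2\kappa\Lambda-\frac{2\Lambda}{\lambda^2}\Big)p_v,\qquad\Pr[u,v\in I]\le\frac{e^{-\beta}}{1-\kappa}\,p_up_v$$

*for every vertex $v$ and every edge $uv$.*

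**Proof.** Put $A=1-e^{-\beta}$. Each vertex $v$ has a weight $W_v$, initially $p_v$. Once its weight exceeds $\kappa$, the vertex is *frozen* and its weight no longer changes.

Visit the vertices in order. On visiting $u$, set $s_u=0$ if $u$ is frozen and $s_u=W_u$ otherwise. Put $u$ in $I$ with probability $s_u$, and let $X_u$ be the indicator of this event. Then multiply the weight of each later unfrozen neighbor by

$$L_u=\frac{e^{-\beta X_u}}{1-As_u}.$$

Given the past, $L_u$ has mean one. All weights remain at most $2\kappa$.

A vertex with $p_v=0$ is never selected, so fix $v$ with $p_v>0$. Let $\mathbb Q$ be the probability measure with density $\prod_{u\in\Gamma^-(v)}L_u$. Under $\mathbb Q$ the procedure is unchanged, except that each $u\in\Gamma^-(v)$ is selected with conditional probability $s'_u=s_ue^{-\beta}/(1-As_u)$.

Let $\mathcal E$ be the event that $v$ is never frozen. Then $s_v=p_v\mathbf 1_{\mathcal E}\prod_{u\in\Gamma^-(v)}L_u$. Hence, for $u\in\Gamma^-(v)$,

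$$\Pr[v\in I]=p_v\,\mathbb Q(\mathcal E),\qquad\Pr[u,v\in I]\le p_v\,\mathbb E_{\mathbb Q}s'_u.\tag{5}$$

Since $H$ has no triangle, no vertex of $\Gamma^-(v)$ has a neighbor in $\Gamma^-(v)$. The weights of these vertices are therefore martingales under $\mathbb Q$. Since $H$ has no 4-cycle, no two of these weights can change at the same step. Their final values $W_u$ are thus uncorrelated, with mean $p_u$ and variance at most $2\kappa p_u$.

It follows that $\mathbb E_{\mathbb Q}s'_u\le e^{-\beta}p_u/(1-\kappa)$, which with (5) proves the second claim. Also, by Chebyshev's inequality, $\sum_{u\in\Gamma^-(v)}W_u\le\Lambda+1$ except with $\mathbb Q$-probability at most $2\kappa\Lambda$.

Using $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$, together with $s'_u\ge e^{-\beta}s_u$, we obtain

$$\ln L_u\le(\psi(\beta)+\kappa)W_u+\beta(s'_u-X_u).$$

The terms $\beta(s'_u-X_u)$, for $u\in\Gamma^-(v)$, are martingale differences under $\mathbb Q$. Their total variance is at most $2\beta^2e^{-\beta}\Lambda\le2\Lambda$. By Kolmogorov's maximal inequality for martingales, all their partial sums are at most $\lambda$, except with probability at most $2\Lambda/\lambda^2$.

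Outside the two exceptional events, (4) ensures that $W_v$ never exceeds $\kappa$. The first claim now follows from (5). □

### 4.2. Instance generation

The vertices will be arranged in layers and will carry labels. The layers fix, in the only difficult case, which end of an edge has the larger coefficient in (1). The labels let the rounding procedure treat vertices of different degrees in (1) simultaneously. Lemma 7 will show that neither feature creates better integer solutions.

Fix an integer $q\ge100$, and set

$$N=q^3,\qquad m=q^8,\qquad L=2^m,\qquad\eta=7/q^4.$$

From now on, asymptotic notation refers to $\Delta\to\infty$ with $q$ fixed. Put

$$\ell=\ln\Delta,\quad R=\lceil\sqrt\ell\,\rceil,\quad M=\lceil e^{\ell^{2/3}}\rceil,\quad d=\frac{\Delta}{6M^L},\quad\tau=\frac{\ell^2}{2d}.$$

Thus $d=\Delta^{1-o(1)}$ and $\tau=\Delta^{-1+o(1)}$.

**Labels.** Define $B:\mathbb Z_N\to[0,2]$ as follows. For an integer $j$ with $|j|\le q$, let $B(j)$ be the point of $[0,2]$ nearest to $1+2j/q$. For all other residues, let $B(j)=1$. Since $B-1$ is odd, $B/N$ is a probability distribution on $\mathbb Z_N$.

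For $j,j'\in\{0,\dots,q\}$,

$$\frac jq\Big(1-\frac{j'}q\Big)B(j'-j)\le\frac14.\tag{6}$$

Indeed, with $x=(j'-j)/q\in[-1,1]$, the left-hand side is at most $\frac14(1-x)^2\max\{0,1+2x\}$, and $(1-x)^2(1+2x)=1-x^2(3-2x)\le1$.

The label set is $\Omega=\mathbb Z_N^R$. A *random step* $\xi\in\Omega$ has independent coordinates with distribution $B/N$.

**Cells.** A *cell* is a pair $(k,\omega)$ consisting of a *layer* $k\in\{0,\dots,L-1\}$ and a label $\omega\in\Omega$. The set $\mathcal C$ of cells has size $e^{O(\sqrt\ell)}$. Define a distribution $\nu$ on ordered pairs of cells as follows.

1. Choose a size uniformly from $\{2,4,\dots,2^m\}$. Split the layers into consecutive blocks of that size, and choose a block $J$ uniformly.
2. Choose independent uniform layers $k$ and $k'$ in the first and second halves of $J$, respectively.
3. Independently choose a uniform $\omega\in\Omega$ and a random step $\xi$. Output $\big((k,\omega+\xi),(k',\omega)\big)$.

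The average of the two marginals of $\nu$ is the uniform distribution on $\mathcal C$. We use a bar for averages over $\mathcal C$.

**Lemma 7.** *For every $F:\mathcal C\to\mathbb R$,*

$$\sum_{\alpha,\alpha'}\nu(\alpha,\alpha')F(\alpha)F(\alpha')+\eta\,\overline{F^2}\ge(\overline F)^2.$$

**Proof.** We work in $L^2(\Omega)$ with the uniform probability measure. The operator $(Tf)(\omega)=\mathbb Ef(\omega+\xi)$ is a contraction, and it is diagonalized by the characters of $\Omega$.

Each eigenvalue is a product with one factor for every coordinate on which the character is nontrivial. Since $B-1$ is odd, each factor is purely imaginary, with modulus at most $2q/N=2/q^2$. Every eigenvalue therefore has real part at least $-4/q^4$. For real $f$, it follows that

$$\langle f,Tf\rangle\ge\langle f,1\rangle^2-4q^{-4}\|f\|^2.$$

Write the averages of $F(k,\cdot)$ over the first and second halves of $J$ as $F_J-D_J$ and $F_J+D_J$. The mean of their squared norms is $\|F_J\|^2+\|D_J\|^2$. Telescoping over the $m$ block sizes gives

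$$\mathbb E\|F_J\|^2\le\overline{F^2},\qquad\mathbb E\|D_J\|^2\le\overline{F^2}/m.$$

The sum in the statement is the expectation over $J$ of

$$\langle F_J+D_J,T(F_J-D_J)\rangle\ge\langle F_J,1\rangle^2-4q^{-4}\|F_J\|^2-2\|F_J\|\|D_J\|-\|D_J\|^2.$$

Since $\mathbb E\langle F_J,1\rangle=\overline F$, the Cauchy–Schwarz inequality bounds this expectation from below by

$$(\overline F)^2-\big(4q^{-4}+2m^{-1/2}+m^{-1}\big)\overline{F^2}.$$

The coefficient in parentheses is at most $\eta$. □

**The graph.** Each cell $\alpha$ in layer $k$ receives a set $V_\alpha$ of $\Delta^5M^k$ vertices, each of revenue $1/(|\mathcal C||V_\alpha|)$. Thus $w(V)=1$ and $|V|=\Delta^{5+o(1)}$. We write $\omega(v)$ for the label of the cell containing $v$. Edges of two kinds are drawn independently.

- *Outer edges.* If $\alpha$ lies in an earlier layer than $\alpha'$, join $u\in V_\alpha$ and $v\in V_{\alpha'}$ with probability $d\,|\mathcal C|\,\nu(\alpha,\alpha')/|V_\alpha|$.
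- *Inner edges.* Join two vertices of the same set $V_\alpha$ with probability $2\eta d/|V_\alpha|$.

Every edge is removable, with cost $c_{uv}=\min\{w_u,w_v\}/\ell^2$.

Each marginal of $\nu$ is at most $2/|\mathcal C|$. Hence all edge probabilities are at most $\Delta^{-4}$. In expectation, a vertex has at most $2d$ neighbors in earlier layers and at most $3dM^L=\Delta/2$ neighbors in all.

Let $S$ be a vertex set, and put $F(\alpha)=|S\cap V_\alpha|/|V_\alpha|$. Then $w(S)=\overline F$, and

$$\mathbb Ec(S)=\frac1{2\tau}\left(\sum_{\alpha,\alpha'}\nu(\alpha,\alpha')F(\alpha)F(\alpha')+\frac{\eta}{|\mathcal C|}\sum_\alpha\Big(F(\alpha)^2-\frac{F(\alpha)}{|V_\alpha|}\Big)\right).\tag{7}$$

The two sums account for the outer and inner edges, respectively.

**Proposition 8.** *For large $\Delta$, the following hold together with positive probability.*

*(i) In each cell, each vertex has at most $1+1/q$ times its expected number of neighbors.*

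*(ii) Each set $U$ with $w(U)\le M^{-1/2}$ spans at most $d|U|/\ell^4$ edges.*

*(iii) The vertices on cycles of length three or four have total revenue at most $1/q$.*

*(iv) The optimal value is at most $(1+1/q)\tau/2$.*

**Proof.** Positive values of $B$ are at least $1/q$, so positive values of $\nu$ are at least $e^{-O(\sqrt\ell)}$. Each expectation in (i) is therefore zero or at least $\Delta^{1-o(1)}$. Chernoff's bound and a union bound show that (i) holds with probability $1-o(1)$.

A set $U$ as in (ii) has density at most $|\mathcal C|/\sqrt M$ in every cell. Its expected number of edges is at most $3d|U||\mathcal C|/\sqrt M=o(d|U|/\ell^4)$. By Chernoff's bound, it violates (ii) with probability at most $2^{-d|U|/\ell^4}$. The total failure probability is at most $\sum_{n\ge1}(\Delta^6\,2^{-d/\ell^4})^n=o(1)$.

A given vertex lies on a cycle of length three or four with probability at most $(\Delta^2+\Delta^3)\Delta^{-4}$. By Markov's inequality, (iii) holds with probability $1-o(1)$.

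For (iv), consider the deterministic instance that contains every possible edge, with its cost multiplied by its probability. By (7) and Lemma 7, its optimal value $z^0$ satisfies

$$z^0\le\max_{s\in\mathbb R}\Big(s-\frac{s^2-\eta\Delta^{-5}}{2\tau}\Big)=(1+o(1))\frac\tau2.$$

Our random instance is the $\ell^2$-sample of this instance, with edges of cost zero omitted. Since $w(V)/z^0\le|V|\le\Delta^6$, Proposition 5 bounds its expected optimal value by

$$g\big((1+6\ell)/\ell^2\big)z^0\le(1+o(1))\tau/2.$$

By Markov's inequality, (iv) holds with probability at least $1/(q+1)-o(1)$. □

Fix such an outcome, and delete all vertices on cycles of length three or four. The remaining graph, again written $G=(V,E)$, is our instance. It has maximum degree at most $\Delta$, satisfies (ii) and (iv), and has $1-1/q\le w(V)\le1$.

Property (i) has two further consequences. First, by (7),

$$\sum_{e\text{ outer}}c_e\le\frac{1+1/q}{2\tau},\qquad\sum_{e\text{ inner}}c_e\le\frac{(1+1/q)\eta}{2\tau}.\tag{8}$$

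Second, under $\nu$ the step is independent of the second cell. Hence, for every vertex $v$ and every $\mathcal B\subseteq\Omega$,

$$\big|\{u\text{ adjacent to }v\text{ in an earlier layer}:\ \omega(u)-\omega(v)\in\mathcal B\}\big|\le4d\Pr[\xi\in\mathcal B].\tag{9}$$

### 4.3. A fractional solution

Let $1\le K\le q^2\ell$ and $\theta=(1-1/q)\ell/K$. Take $\beta,\mu,r$ from Lemma 3(b), and set

$$t=(1-1/q)\,g(\theta)\,\tau,\qquad\sigma=\frac t{1-r}\le2t.$$

Lemma 3 gives

$$\frac{\sigma}{4\tau}=\Big(1-\frac1q\Big)\mu,\qquad\mu\ge\frac14,\qquad K\mu=O(\ell),\qquad td=O(\ell^3).\tag{10}$$

These estimates, and all those below, are uniform in $K$ and in the inequality under consideration. Define

$$\hat x_v=(1-4/q)\,t,\qquad\hat y_e=\begin{cases}t\tau&\text{if $e$ is outer},\\4Nt\tau&\text{if $e$ is inner}.\end{cases}$$

**Proposition 9.** *For large $\Delta$, the point $(\hat x,\hat y)$ belongs to $P_K$.*

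**Proof.** The point lies in the unit cube. Let (1) be a $K$-bounded inequality, reduced as in Proposition 1(a). The case $a=0$ is trivial, so we normalize to $a(V)=1$.

*Step 1: discarding extreme coefficients.* Call $v$ *light* if $a_v<w_v/q$, and *heavy* if $a_v>\sqrt M\,w_v$. The coefficients of the light vertices sum to at most $1/q$.

The set $U$ of heavy vertices has $w(U)\le M^{-1/2}$. By (ii), every nonempty subgraph of $G[U]$ has a vertex of degree at most $2d/\ell^4$. Hence $G[U]$ can be colored with at most $2d/\ell^4+1$ colors. If $a(U)\ge1/q$, validity for the best color class and (10) give

$$b\ge\frac1{q(2d/\ell^4+1)}\ge t\ge a\hat x,$$

and we are done.

We may therefore assume that the set $V'$ of vertices that are neither light nor heavy has $a(V')\ge1-2/q$. Order $V'$ by nonincreasing $a_v$. If $u,v\in V'$ and $u$ lies in an earlier layer than $v$, then

$$a_u\ge Mw_v/q>\sqrt M\,w_v\ge a_v.$$

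The order thus agrees with the order of the layers.

Let $H$ be the graph on $V'$ formed by the edges with $\gamma_{uv}>0$. Below, $\Gamma^-(v)$ refers to $H$, and $\sum_{\rm out}$ and $\sum_{\rm in}$ range over its members joined to $v$ by outer and inner edges. For $u\in\Gamma^-(v)$, put $h_{uv}=\gamma_{uv}/a_v\in[1/K,1]$. Define

$$\delta_v=\tau\Big(\sum_{\rm out}h_{uv}+4N\sum_{\rm in}h_{uv}\Big),\qquad j_v=\min\{q,\lceil q\delta_v\rceil\},\qquad f_v=1-\frac{j_v}q.$$

Since $1-\delta_v\le f_v+1/q$,

$$a\hat x-\gamma\hat y\le t\sum_{v\in V'}a_v(1-\delta_v)-\frac{2t}q\le t\sum_{v\in V'}a_vf_v-\frac tq.\tag{11}$$

It remains to prove that $b\ge(1-o(1))\,t\sum_{v\in V'}a_vf_v$.

*Step 2: using the labels.* Choose a coordinate $i\in\{1,\dots,R\}$ and a shift $\zeta\in\mathbb Z_N$, uniformly and independently. Call $v\in V'$ *active* if $\omega_i(v)=\zeta+j_v$. This event has probability $1/N$ and is independent of $i$.

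Put $p'_v=N\sigma f_v$ if $v$ is active and $p'_v=0$ otherwise. The *load* of $v$ is $\sum_{u\in\Gamma^-(v)}h_{uv}p'_u$. We claim that, whenever $f_v>0$,

$$\Pr[\text{the load of $v$ exceeds }\mu\mid v\text{ is active}]=o(1).\tag{12}$$

Fix such a vertex $v$, so that $\delta_v\le j_v/q\le1$. If $\delta_v=0$, its load is zero, so assume $\delta_v>0$. Write

$$\xi^u=\omega(u)-\omega(v),\qquad e_u=\sigma h_{uv}f_u,\qquad\varphi_j(x)=N\mathbf 1_{\{x=j\}}-B(j).$$

When $v$ is active, $u$ is active exactly when $\xi^u_i=j_u-j_v$. The load is then at most $Y_0+Y(i)$, where

$$Y_0=\sum_{\rm out}e_uB(j_u-j_v)+N\sigma\sum_{\rm in}h_{uv},\qquad Y(i)=\sum_{\rm out}e_u\,\varphi_{j_u-j_v}(\xi^u_i).$$

By (6) and $\delta_v\le1$,

$$\delta_vY_0\le\sigma\Big(\frac14\sum_{\rm out}h_{uv}+N\sum_{\rm in}h_{uv}\Big)=\frac{\sigma\delta_v}{4\tau}.$$

Thus $Y_0\le(1-1/q)\mu$ by (10).

To bound $Y(i)$, note that $e_u\le\sigma$ and $\sum_{\rm out}e_u\le\sigma/\tau\le4\mu$. For a fixed $u$ in this sum, let $\mathcal B_u$ be the set of $\xi\in\Omega$ for which some $j\in\mathbb Z_N$ satisfies

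$$\frac1R\sum_{i=1}^R\varphi_{j_u-j_v}(\xi^u_i)\,\varphi_j(\xi_i)>R^{-1/4}.$$

For a random step $\xi$ and fixed $j$, the summands are independent, have mean zero, and are at most $N^2$ in absolute value. Hoeffding's inequality gives

$$\Pr[\xi\in\mathcal B_u]\le\varepsilon_0:=N\exp\big(-\sqrt R/(2N^4)\big)=e^{-\Omega(\ell^{1/4})}.$$

By Step 1, every outer neighbor $u'\in\Gamma^-(v)$ lies in an earlier layer than $v$. By (9), at most $4d\varepsilon_0$ of them have $\xi^{u'}\in\mathcal B_u$. Expanding the square and using (10), we get

$$\frac1R\sum_{i=1}^RY(i)^2\le(4\mu)^2R^{-1/4}+4\mu\cdot4d\varepsilon_0\cdot\sigma N^2=o(\mu^2).$$

Markov's inequality gives $\Pr[Y(i)>\mu/q]=o(1)$, which proves (12).

*Step 3: rounding.* Set $p_v=p'_v$ if the load of $v$ is at most $\mu$, and $p_v=0$ otherwise. By (12), $\mathbb Ep_v\ge(1-o(1))\sigma f_v$. Whenever $p_v>0$,

$$\sum_{u\in\Gamma^-(v)}h_{uv}p_u\le\mu,\qquad\text{and hence}\qquad\sum_{u\in\Gamma^-(v)}p_u\le K\mu.$$

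For each $(i,\zeta)$, apply Lemma 6 to $H$ with $\Lambda=K\mu$, $\kappa=\ell^{-2}$, and $\lambda=\ell^{2/3}$. We have $\Lambda=O(\ell)$ and $\psi(\beta)\Lambda=K\theta=(1-1/q)\ell$. The right-hand side of (4) is therefore $\Delta^{-1+1/q+o(1)}$, whereas $p_v\le N\sigma=\Delta^{-1+o(1)}$. So (4) holds, and $2\kappa\Lambda+2\Lambda/\lambda^2=o(1)$.

The resulting set $I$ is feasible because all edges are removable. For each $(i,\zeta)$, validity gives

$$b\ge\mathbb E[a(I)-\gamma(I)]\ge\sum_{v\in V'}a_vp_v\Big(1-o(1)-\frac{\mu e^{-\beta}}{1-\kappa}\Big)=(1-r-o(1))\sum_{v\in V'}a_vp_v.$$

We average over $(i,\zeta)$ and use $r<1/2$ and $\sigma(1-r)=t$. This yields $b\ge(1-o(1))\,t\sum_{v\in V'}a_vf_v$. Since the last sum is at most one, (11) shows that $a\hat x-\gamma\hat y\le b$ for large $\Delta$. □

**Proof of Theorem 2(b).** Suppose first that $K\le q^2\ell$. By Proposition 9, (8), and $4N\eta=28/q$,

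$$z_K\ge\Big(1-\frac4q\Big)\Big(1-\frac1q\Big)t-\Big(1+\frac1q\Big)\Big(1+\frac{28}q\Big)\frac t2\ge\Big(1-\frac{40}q\Big)\frac t2.$$

Together with property (iv) and Lemma 3(a), this gives

$$\frac{z_K}{z^*}\ge\Big(1-\frac{42}q\Big)g(\theta)\ge\Big(1-\frac{44}q\Big)g(\ell/K).$$

If $K>q^2\ell$, then $g(\ell/K)\le(1+1/q)^3$, and the same final bound follows from $z_K\ge z^*$. The instance does not depend on $K$, so choosing $q\ge44/\varepsilon$ completes the proof. □

### 4.4. Equal revenues and costs

Layers and labels are needed in our proof only to obtain the sharp constant.

**Proposition 10.** *For every $\varepsilon>0$ and every sufficiently large $\Delta$, there is an instance of maximum degree at most $\Delta$, with equal revenues and equal removal costs, such that*

$$z_K\ge(1/4-\varepsilon)\,g\big((\ln\Delta)/K\big)\,z^*\qquad\text{for all }K\ge1.$$

**Proof.** Use a single cell of $\Delta^5$ vertices, with no outer edges and with $\eta$ replaced by one. The inequality of Lemma 7 is then trivial, and Proposition 8 holds with the same proof. Delete the vertices on short cycles as before.

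For $K\le q^2\ell$, keep $\theta,\beta,\mu,r$ from Section 4.3, and set

$$t=\frac{g(\theta)\tau}{4},\qquad\sigma=\frac{t}{1-r}=\mu\tau,\qquad\hat x_v=(1-4/q)t,\qquad\hat y_e=t\tau.$$

In the proof of Proposition 9, take $V'=\{v:a_v>0\}$ and $\delta_v=\tau\sum_{u\in\Gamma^-(v)}h_{uv}$. Then (11) still holds. Omit Step 2 and set $p_v=\sigma f_v$. If $f_v>0$, then $\delta_v\le1$, so $\sum_{u\in\Gamma^-(v)}h_{uv}p_u\le\sigma/\tau=\mu$. Step 3 now shows that $(\hat x,\hat y)\in P_K$.

This point has value at least $(1-11/q)t/2$, while $z^*\le(1+1/q)\tau/2$. We conclude as in the proof of Theorem 2(b). □

## 5. Concluding remarks

Adding further inequalities of the form (2), however many, cannot bring the worst-case gap below $(4-o(1))\ln\Delta$. By Proposition 1(c), no family of cuts with bounded integer coefficients achieves a gap bounded independently of $\Delta$. Conversely, coefficient ratios of order $\varepsilon^{-2}\ln\Delta$ always suffice for a gap of $1+\varepsilon$. For planar graphs, such as maps of forest cells, Theorem 2(a) shows that ratios of order $\varepsilon^{-2}$ suffice.

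These results concern the strength of the relaxations and do not provide efficient separation. Finding separable classes of $K$-bounded cuts that realize a useful part of this strength is a natural next step. It also remains open to determine the sharp trade-off for equal revenues and costs, where our bounds differ by a factor of up to $4+o(1)$.
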